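# Computing expectiles at the optimal rate from the distribution and quantile functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton-Raphson iteration for an expectile converges quadratically when the distribution has a continuous density. Without regularity, the best worst-case error after $n$ steps that its information allows is $\exp(-n\log n+O(n))$, and no useful bound holds uniformly in the level. We show that both limitations disappear when the quantile function is also available. Suppose that the mean $m$ is known. Count as one evaluation an exact call to the distribution function or the quantile function, together with the stop-loss transform at the corresponding point. For every integrable distribution and every level $\tau>1/2$, we compute the expectile $\xi_\tau$ within $2^{-\lfloor (n-1)^2/4\rfloor}(\xi_\tau-m)$ using $n$ evaluations. For levels bounded away from $1/2$, the worst-case number of evaluations needed for the error $2^{-b}(\xi_\tau-m)$ is
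$$2\sqrt b-\tfrac23\log_2 b+\log_2\min(L,\sqrt b)+O(1),\qquad L=\Big\lceil\log_2\frac{\tau}{1-\tau}\Big\rceil .$$
When $n$ is not fixed in advance, a safeguarded Newton-Raphson algorithm has relative error at most $2^{-(1/8-o(1))n^2}$, and no deterministic algorithm improves the constant $1/8$. This algorithm still converges quadratically under a continuous density, and does so at almost every level for every integrable distribution.

**Keywords:** Expected shortfall, Expectiles, Minimax complexity, Newton-Raphson method, Quadratic convergence, Quantiles.

## 1 Introduction

Expectiles were introduced by Newey and Powell (1987) as minimizers of an asymmetric quadratic loss. They are widely used in risk management because, above the level $1/2$, they are both coherent and elicitable (Bellini et al., 2014; Ziegel, 2016). Let $\mu$ be a probability distribution on $\mathbb R$ with finite mean $m$, distribution function $F=1-\overline F$ and quantiles $q_p=\inf\{x:F(x)\ge p\}$. Its expectile $\xi_\tau$ is the unique root of
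$$g(x)=(\kappa-1)\varphi(x)+m-x,\qquad \kappa=\frac{\tau}{1-\tau},\qquad \varphi(x)=\int_{\mathbb R}(u-x)_+\,\mu(\mathrm du).$$
We assume throughout that $\tau>1/2$, since lower levels are obtained by reflecting $\mu$. We also leave aside point masses, for which $\xi_\tau=m$. Then $\xi_\tau>m$, and we call $|x-\xi_\tau|/(\xi_\tau-m)$ the *relative error* of $x$.

Daouia et al. (2024) compute $\xi_\tau$ by iterating the Newton-Raphson map
$$N(x)=x+T(x)g(x),\qquad T(x)=\frac1{1+(\kappa-1)\overline F(x)}.$$
Their Theorem 2.2 assumes that $x_0<\xi_\tau$ and that $\mu$ has a density $f$ which is continuous on $[x_0,\xi_\tau]$. It states that the iterates increase to $\xi_\tau$, with
$$|x_{n+1}-\xi_\tau|\le\frac12\,\frac{(2\tau-1)\max_{[x_n,\xi_\tau]}f}{1-\tau+(2\tau-1)\overline F(x_n)}\,|x_n-\xi_\tau|^2. \tag{1}$$
Their Theorem 2.3 treats $\tau\uparrow1$ for heavy-tailed distributions, given a starting point that is already close to the target.

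Ha et al. (2025) proved convergence of this iteration for every integrable distribution. Superlinear convergence of Newton's method for nonsmooth convex equations is shown in Aravkin et al. (2019). The sharpest rates we know of are those of Wang et al. (2027), who study monotone concave equations through values and slopes. Without smoothness, they show that the minimax error is $\exp(-n\log n+O(n))$ and that Newton's method attains it. For expectiles, this means that $b$ correct bits cost about $b/\log_2b$ evaluations of $(\overline F,\varphi)$ in the worst case, at a fixed level.

A better rate for all distributions therefore requires other information. The natural candidate is the quantile function. As Daouia et al. (2024) point out, quantiles are often explicit when expectiles are not, and they use a known quantile as a Monte-Carlo control variate. We consider two kinds of exact evaluation:

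* a *distribution evaluation* at $x\in\mathbb R$ returns $\overline F(x)$ and $\varphi(x)$;
* a *quantile evaluation* at $p\in(0,1)$ returns $q_p$ and $\varphi(q_p)$, or equivalently the Value-at-Risk and the expected shortfall at level $p$.

Each consists of one call to $\varphi$ and one call to $F$ or its inverse. The numbers $\tau$ and $m$ are given.

We show that combining the two kinds brings the cost of $b$ bits down to about $2\sqrt b$. The bound is explicit and needs no density, tail condition or initial guess. It does not depend on $\mu$ or $\tau$ (Theorem 2.1). We then build a safeguard into the Newton-Raphson iteration which preserves (1), switches itself off in regular cases, and guarantees a relative error of at most $2^{-(1/8-o(1))n^2}$ in all cases (Theorem 2.2). Finally, we determine the minimax number of evaluations up to an additive constant, uniformly over levels bounded away from $1/2$ (Theorem 3.1 and Corollary 3.1). We also prove that $1/8$ is the best constant for deterministic algorithms that do not know $n$ (Theorem 3.2).

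Several ingredients are known. The representation of an expectile as a maximum of mixtures of the mean and expected shortfalls appears in Bellini et al. (2014); see also Tadese and Drapeau (2020). In that representation, $N$ is the iteration of Dinkelbach (1967), and our bound on its residuals uses an inequality of Radzik (1992). Bisection of slopes is used in the approximation of convex functions (Rote, 1992), and shortening a search interval by convexity is used in line searches (den Boef and den Hertog, 2007). Minimax search for the root of a convex function goes back to Gross and Johnson (1959). In our lower bounds, the way of answering a distribution evaluation is adapted from Lemma 4.1 of Wang et al. (2027).

Section 2 presents the algorithms and their guarantees. Section 3 gives the optimal rates, and Section 4 discusses their scope. The proofs are collected in Appendix A.

## 2 Expectile computation with the quantile function

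### 2.1 Two ways of probing a concave function

Define the *profile* of $\mu$ by
$$\Lambda(t)=\inf_{x\in\mathbb R}\{x+t\,g(x)\},\qquad t\in[1/\kappa,1],$$
and let $p(t)=(\kappa-1/t)/(\kappa-1)\in[0,1]$.

**Lemma 2.1.** *The profile is concave and continuous, $\Lambda(1/\kappa)=\Lambda(1)=m$, and $\max\Lambda=\xi_\tau$. For $t\in(1/\kappa,1)$, the infimum is attained at $x=q_{p(t)}$. For every $x\in\mathbb R$, one has $N(x)=\Lambda(T(x))$.*

Each evaluation thus yields a tangent line to $\Lambda$. A quantile evaluation prescribes the point of contact, and a distribution evaluation prescribes the intercept.

Our algorithms keep an estimate $x\in[m,\xi_\tau]$ and a *bracket* for $x$, by which we mean an interval $[\alpha,\beta]\subset[1/\kappa,1]$ containing $\{t:\Lambda(t)>x\}$. They start from $x=m$ and $[\alpha,\beta]=[1/\kappa,1]$, and use two operations.

* A *Newton step* replaces $x$ by $N(x)$. It costs one distribution evaluation.
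* A *cut* at $t\in(\alpha,\beta)$ computes $q=q_{p(t)}$ and the slope $y=g(q)$, and replaces $x$ by $\max(x,q+ty)$. It then sets $\alpha=t$ if $y\ge0$, and $\beta=t$ if $y<0$. It costs one quantile evaluation.

By Lemma 2.1, the estimate never decreases and never exceeds $\xi_\tau$. Both operations preserve the bracket property and the inequality $x\ge\Lambda(\beta)$.

**Lemma 2.2.** *Let $[\alpha,\beta]$ be a bracket for $x\in[m,\xi_\tau]$.*

1. *If $x\ge\Lambda(\beta)$, then $\xi_\tau-x\le\beta(\xi_\tau-m)$.*
2. *One has $\alpha g(x)\le\xi_\tau-x\le\beta g(x)$ and $g(N(x))\le(1-\alpha/\beta)g(x)$.*
3. *For $k\ge1$, one has $\xi_\tau-N^k(x)\le\{(\beta/\alpha)^{1/k}-1\}^k(\xi_\tau-x)$.*

By part 3, halving a short bracket gains about one bit in *each* later Newton step. This is the source of the exponent $n^2$. Part 1 handles brackets close to $0$, and is the source of the uniformity in $\tau$.

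### 2.2 Fixed budget: One bound for all distributions and levels

**Algorithm A.** Fix integers $s,k\ge1$. Make $s$ cuts, each at
$$t=\Big(\frac{\alpha^{1/k}+\beta^{1/k}}2\Big)^k,$$
and then make $k$ Newton steps.

**Theorem 2.1.** *For every nondegenerate distribution with a finite first moment and every $\tau\in(1/2,1)$, the output $x$ of Algorithm A satisfies*
$$0\le\frac{\xi_\tau-x}{\xi_\tau-m}\le 2^{-(s-1)k}\,(1-\kappa^{-1/k})^k .$$
*In particular, for $n\ge2$, $s=\lceil n/2\rceil$ and $k=\lfloor n/2\rfloor$, the relative error after $n$ evaluations is at most $2^{-\lfloor(n-1)^2/4\rfloor}$.*

In exact arithmetic, 10 evaluations therefore always give a relative error below $10^{-6}$, and 16 give one below $2^{-56}$. When $m\ge0$, the same bounds hold for $|x/\xi_\tau-1|$.

**Example 2.1** (Pareto distribution)**.** Let $\overline F(x)=x^{-1/\gamma}$ for $x>1$, with $0<\gamma<1$. Then $q_p=(1-p)^{-\gamma}$, so both kinds of evaluation are explicit. The point $N(x)$ is a weighted average of $m$ and the conditional mean $x/(1-\gamma)$ above $x$. Hence $N^j(m)\le(1-\gamma)^{-j-1}$. On the other hand, $g(\xi_\tau)=0$ gives $\xi_\tau\ge\{(\kappa-1)\gamma/(1-\gamma)\}^\gamma$. Started at the mean, the plain iteration thus needs a number of steps of order at least $\log(1/(1-\tau))$ to reach $\xi_\tau/2$. Algorithm A reaches it in three evaluations at every level.

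### 2.3 No budget: A safeguarded Newton-Raphson algorithm

The next algorithm does not need to know $n$. After an initial phase, it consults the quantile function only when the residuals decrease too slowly.

**Algorithm B.**

*Phase I.* Let $u(t)=1/(1+\log_2(1/t))$. While $\beta>2\alpha$, cut at the point $t$ such that $u(t)=(u(\alpha)+u(\beta))/2$.

*Phase II.* In round $j=0,1,2,\dots$, make a Newton step from the current estimate $z_j$ and record $y_j=g(z_j)$. If $j\ge1$ and $y_j>2^{-j}y_{j-1}$, cut repeatedly at the midpoint of the bracket until the total number of cuts made in Phase II equals $j$.

**Theorem 2.2.** *Let $\mu$ be nondegenerate with a finite first moment, let $\tau\in(1/2,1)$, and let $x_n$ be the estimate of Algorithm B after $n$ evaluations.*

1. *The sequence $(x_n)$ is nondecreasing and, for all $n\ge1$,*
$$0\le\frac{\xi_\tau-x_n}{\xi_\tau-m}\le4\,(4n)^{n/2}\,2^{-n^2/8}.$$
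*After $j$ Newton steps, the estimate is at least as accurate as $N^j(m)$.*
2. *If evaluation $n+1$ is a Newton step and $\mu$ has a density $f$ on $(x_n,\xi_\tau)$, then (1) holds with the essential supremum of $f$ in place of its maximum.*
3. *If*
$$\mu((\xi_\tau-h,\xi_\tau))=O(h)\quad\text{as }h\downarrow0, \tag{2}$$
*then only finitely many cuts are made, and $\xi_\tau-x_{n+1}=O((\xi_\tau-x_n)^2)$.*
4. *For each such $\mu$, condition (2) holds for Lebesgue-almost every $\tau\in(1/2,1)$.*

Condition (2) follows from the assumptions of Theorem 2.2 of Daouia et al. (2024). In their setting, Algorithm B therefore becomes their iteration after finitely many evaluations.

## 3 Optimal rates of computation

We now allow any algorithm that chooses its evaluations adaptively and returns a real number $\widehat x$. A randomized algorithm is a random choice of a deterministic one. Define the minimax error
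$$E_n(\tau)=\inf\ \sup_\mu\ \mathbb E\,\frac{|\widehat x-\xi_\tau|}{\xi_\tau-m}.$$
The infimum is over possibly randomized algorithms making at most $n$ evaluations. The supremum is over nondegenerate distributions with a finite first moment. Recall that $L=\lceil\log_2\kappa\rceil$.

**Theorem 3.1.** *Fix $\tau_0\in(1/2,1)$. There are constants $c,C>0$, depending only on $\tau_0$, such that for all $n\ge1$ and $\tau\in[\tau_0,1)$,*
$$c^n\le\frac{E_n(\tau)}{2^{-n^2/4}\;n^{-2n/3}\;\min(L,n)^{n/2}}\le C^n .$$
*The upper bound is attained by a deterministic algorithm. The lower bound already holds for finitely supported distributions.*

**Corollary 3.1.** *As $b\to\infty$, uniformly in $\tau\in[\tau_0,1)$, the smallest $n$ such that $E_n(\tau)\le2^{-b}$ equals*
$$2\sqrt b-\tfrac23\log_2b+\log_2\min(L,\sqrt b)+O(1).$$

Algorithm A is thus within $O(\log b)$ evaluations of the optimum at all these levels. The factor $n^{-2n/3}$ has two sources in the proof. The Newton steps contribute $n^{-n/2}$. The remaining $n^{-n/6}$ comes from the cuts: a change of sign between successive slopes is worth an extra factor of order $1/n$, and a slightly biased bisection turns this into a factor of order $n^{-1/3}$ per cut.

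The loss from $1/4$ to $1/8$ in Algorithm B is unavoidable.

**Theorem 3.2.** *Fix $\tau\in(1/2,1)$. Consider a deterministic algorithm that makes an infinite sequence of evaluations and returns $\widehat x_n$ after the $n$th one. There is a nondegenerate compactly supported distribution for which*
$$\limsup_{n\to\infty}\frac1{n^2}\log_2|\widehat x_n-\xi_\tau|\ge-\frac18 .$$

Finally, neither kind of evaluation suffices alone. The first bound below is the counterpart of the lower bound of Wang et al. (2027), and is included for comparison.

**Proposition 3.1.** *Consider deterministic algorithms making $n\ge1$ evaluations at a level $\tau>1/2$. There is $c=c(\tau)>0$ such that the following hold.*

1. *With distribution evaluations only, the minimax relative error is at least $(c/n)^n$. For each fixed $n$, it tends to $1$ as $\tau\uparrow1$.*
2. *With quantile evaluations only, the minimax relative error is at least $c^n$.*

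## 4 Discussion

When quantiles are available, one short computation certifies a prescribed relative accuracy for every integrable distribution and every level above $1/2$. This covers mixed distributions, unbounded or sharply peaked densities, and extreme levels, where (1) either does not apply or gives little control at the start of the iteration.

The results concern exact evaluations, and treat a call to the quantile function as a unit of cost. If quantiles must be found by inverting $F$ numerically, Proposition 3.1 applies to the total number of calls. We do not raise the local order of convergence for smooth densities, for which the interpolation method of Wang et al. (2027) has order greater than two. We have not studied rounding errors, or the exact minimax rate when $\tau$ tends to $1/2$ with $n$.

## Appendix A Proofs of the theoretical results

By translation we take $m=0$, and we write $\xi=\xi_\tau>0$.

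### A.1 Results of Section 2

*Proof of Lemma 2.1.* With $p=p(t)$,
$$x+tg(x)=t(\kappa-1)\{(1-p)x+\varphi(x)\}.$$
We minimize as in Rockafellar and Uryasev (2002). One has
$$\varphi(x)=\int_0^1(q_u-x)_+\,\mathrm du\ge\int_p^1(q_u-x)\,\mathrm du,$$
with equality if $F(x-)\le p\le F(x)$. For $p=0$ and $p=1$, the difference tends to zero as $x\to-\infty$ and $x\to+\infty$ respectively. Hence
$$\Lambda(t)=t(\kappa-1)\int_{p(t)}^1q_u\,\mathrm du. \tag{A1}$$
This gives continuity, the boundary values and attainment at $q_{p(t)}$. Since $p(T(x))=F(x)$, the equality case also gives $\Lambda(T(x))=N(x)$. The profile is concave as an infimum of affine functions. Finally, $\Lambda(t)\le\xi+tg(\xi)=\xi$, with equality at $t=T(\xi)$. □

*Proof of Lemma 2.2.* We may assume $x<\xi$. A maximizer $t^*<1$ of $\Lambda$ then lies in $[\alpha,\beta]$. Concavity and $\Lambda(1)=0$ give
$$\Lambda(\beta)\ge\frac{1-\beta}{1-t^*}\,\xi\ge(1-\beta)\xi, \tag{A2}$$
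which proves part 1.

For $z\in[x,\xi)$ we have $\Lambda(T(z))=N(z)>z\ge x$, so $T(z)\in[\alpha,\beta]$. Part 2 now follows from the identities
$$g(x)=\int_x^\xi\frac{\mathrm dz}{T(z)},\qquad g(N(x))=g(x)-\int_x^{N(x)}\frac{\mathrm dz}{T(z)}. \tag{A3}$$

For part 3, let $z_j=N^j(x)$ and assume $z_k<\xi$. Put $t_j=T(z_j)$ for $j<k$, and $t_k=\beta$. As $T$ is nondecreasing, (A3) yields Radzik's inequality
$$g(z_{j+1})\le(1-t_j/t_{j+1})\,g(z_j),\qquad 0\le j<k.$$
The ratios $t_j/t_{j+1}$ lie in $(0,1]$ and their product is at least $\alpha/\beta$. Two applications of the inequality between arithmetic and geometric means give $g(z_k)\le\{1-(\alpha/\beta)^{1/k}\}^kg(x)$. It remains to use $\xi-z_k\le\beta g(z_k)$ and $g(x)\le(\xi-x)/\alpha$. □

*Proof of Theorem 2.1.* After the cuts, $\alpha=v^k$ and $\beta=(v+h)^k$ for some $v>0$, where $h=2^{-s}(1-\kappa^{-1/k})$. Newton steps do not increase the error. By parts 1 and 3 of Lemma 2.2, the final relative error is therefore at most
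$$\{(v+h)\min(1,h/v)\}^k\le(2h)^k.$$
For the stated choice of $s$ and $k$, one has $(s-1)k=\lfloor(n-1)^2/4\rfloor$. □

*Proof of Theorem 2.2.* Suppose that $\beta>2\alpha$ after $i$ cuts of Phase I. Put $u_1=u(\alpha)$ and $u_2=u(\beta)$. Then $u_2-u_1\le2^{-i}$ and $1/u_1-1/u_2>1$, so $u_1u_2<2^{-i}$. Hence $u_2^2=u_1u_2+u_2(u_2-u_1)\le2^{1-i}$, that is,
$$\log_2\beta\le1-2^{(i-1)/2}.$$
Since $\beta\ge1/\kappa$, Phase I ends after a finite number $n_0$ of cuts. Moreover, after any number $i\le n_0$ of cuts,
$$\log_2\beta\le1-2^{i/2-1}. \tag{A4}$$

Let $[\alpha_0,\beta_0]$ be the bracket at the start of Phase II. Lemma 2.2 gives $y_0\le\beta_0\xi/\alpha_0\le2\xi$. Let $s_j\le j$ be the number of cuts made in Phase II by the end of round $j$, with $s_{-1}=s_0=0$. At the start of round $j$, the bracket satisfies $1-\alpha/\beta\le2^{-s_{j-1}}$. Part 2 of Lemma 2.2 therefore gives $y_j\le2^{-s_{j-2}}y_{j-1}$ for $j\ge1$. Also, either $s_j=j$ or $y_j\le2^{-j}y_{j-1}$. In both cases,
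$$y_j\le2^{-j+s_j-s_{j-2}}\,y_{j-1}.$$
Multiplying these inequalities and using $s_j+s_{j-1}\le2j-1$, we obtain
$$y_j\le2\xi\,2^{-(j-1)(j-2)/2},\qquad j\ge1. \tag{A5}$$

The estimate $z_j$ is reached after at most $2j-1$ evaluations of Phase II, and $\xi-z_j\le\beta_0y_j$. Taking $j=\lceil n'/2\rceil$, the relative error after $n'$ evaluations of Phase II is at most $2\beta_0\,2^{-n'^2/8+n'}$. This also holds for $n'=0$. With $i=\min(n,n_0)$, (A4) and part 1 of Lemma 2.2 now give
$$\log_2\frac{\xi-x_n}{\xi}\le2+n-\frac{(n-i)^2}8-2^{i/2-1}\le2+n-\frac{n^2}8+\Big(\frac{ni}4-2^{i/2-1}\Big).$$
The inequality $\log_2v\le v$ at $v=2^{i/2}/n$ shows that the last term is at most $(n/2)\log_2n$. This proves the bound in part 1. For $x\le x'\le\xi$,
$$N(x)=\Lambda(T(x))\le x'+T(x)g(x')\le N(x').$$
Since cuts do not decrease the estimate, the comparison with $N^j(m)$ follows by induction.

By (A3) and Fubini's theorem, for $x<\xi$,
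$$\xi-N(x)=(\kappa-1)T(x)\int_x^\xi\{F(z)-F(x)\}\,\mathrm dz=(\kappa-1)T(x)\int_{(x,\xi)}(\xi-z)\,\mu(\mathrm dz).$$
This proves part 2, because $(\kappa-1)T(x)=(2\tau-1)/\{1-\tau+(2\tau-1)\overline F(x)\}$.

Under (2), the same identity gives $\xi-N(x)=O((\xi-x)^2)$, and hence $y_j=O(y_{j-1}^2)$. By (A5), $y_j\le2^{-j}y_{j-1}$ for all large $j$. From then on no cut is made, which proves part 3.

Condition (2) holds whenever $F$ has a finite derivative at $\xi_\tau$. By Lebesgue's theorem, the set of points where $F$ has no finite derivative is null. The level $\tau$ is the image of $\xi_\tau$ under the map
$$x\mapsto1-\varphi(x)\Big/\int_{\mathbb R}|z-x|\,\mu(\mathrm dz).$$
This map is locally Lipschitz because $\mu$ is nondegenerate, so it sends null sets to null sets. This proves part 4. □

### A.2 The upper bound in Theorem 3.1

The letters $c$ and $C$ denote positive constants that depend at most on $\tau_0$ and may change from line to line. Since $E_n(\tau)$ is nonincreasing in $n$ and at most $1$, it suffices to prove both bounds of the theorem for large $n$. Put $K=\min(L,n)$.

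For an integer $k\ge100$, define $\omega\in(1,3/2)$ and $r,r_1\in(1/3,1/2)$ by
$$\omega=k^{1/k},\qquad r+2\omega r^2=1,\qquad r_1(1+\omega)=1. \tag{A6}$$
As functions of $\log\omega$, the quantities $\log(2r)$ and $\log(2r_1)$ are smooth and vanish at $0$, with derivatives $-1/3$ and $-1/2$ there. Since $k(\log\omega)^2$ is bounded,
$$r^k=2^{-k}k^{-1/3}e^{O(1)},\qquad r_1^k=2^{-k}k^{-1/2}e^{O(1)}. \tag{A7}$$
For $k=\lfloor n/2\rfloor$, this gives
$$r^{k(n-k)}k^{-k}=2^{-n^2/4}n^{-2n/3}e^{O(n)}. \tag{A8}$$

Take $k=\lfloor n/2\rfloor$ and $s=n-k$. The algorithm makes $s$ cuts, in three stages, followed by $k$ Newton steps. By (A8), it suffices to bound its relative error by $C^nr^{ks}(K/k)^k$. If a slope vanishes or the bracket has empty interior, the estimate equals $\xi$ and the algorithm stops. We may assume that the estimate stays below $\xi$ during the cuts.

**Stage 1: locating a dyadic block.** The powers of $1/2$ divide $[1/\kappa,1]$ into $L$ blocks. We search them in the manner of a Golomb (1966) code. Cut at $2^{-12k},2^{-24k},\dots$ until a slope is positive or the next point is at most $1/\kappa$. Then run a binary search among the remaining blocks, of which there are at most $\min(12k,L)\le6K$. At any time in this stage, the number of cuts made is at most
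$$\frac{\log_2(1/\beta)}{12k}+\log_2K+5.$$
If all $s$ cuts are spent here, then $\beta\le2^{-n^2}$ for large $n$, and part 1 of Lemma 2.2 concludes. Otherwise, we obtain after $s_0$ cuts a bracket $I_0=[\alpha_0,\beta_0]$ with $\beta_0\le2\alpha_0$ and an estimate $x_0\ge\Lambda(\beta_0)$. By (A7) and $r>1/4$,
$$\beta_0^{1/6}\,r^{-ks_0}\le C^nK^k. \tag{A9}$$

**Pruned brackets.** Number the remaining cuts $j=1,\dots,s'$, where $s'=s-s_0$. Cut $j$ is made at a point $t_j$ in the middle third of the current bracket $I_{j-1}$. It produces a slope $y_j$, the tangent $\ell_j(t)=\Lambda(t_j)+y_j(t-t_j)$ and an estimate $x_j$. Let $J_j$ be the part of $I_{j-1}$ that the cut retains. We shorten it further to
$$I_j=\{t\in I_0:\ell_i(t)\ge x_j\text{ for }1\le i\le j\}\subset J_j.$$
This is a bracket for $x_j$, because $\ell_i\ge\Lambda$. Write
$$M_j=|I_j|,\qquad |J_j|=f_jM_{j-1}=(1+\rho_j)M_j,\qquad \Pi_j=\prod_{i=1}^j(1+\rho_i)^k,\qquad O_j=\xi-\min_{I_j}\Lambda.$$
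The sequence $(O_j)$ is nonincreasing and $O_0\le\xi$. Since $\Lambda\le x_j$ at the endpoints of $I_j$, we have $\xi-x_j\le O_j$.

Evaluating $\ell_j\ge\Lambda$ at the discarded endpoint of $I_{j-1}$ gives
$$|y_j|M_{j-1}\le3\Big\{\Lambda(t_j)-\min_{I_{j-1}}\Lambda\Big\}\le3O_{j-1},\qquad\text{so}\qquad|y_j|\,|J_j|\le2O_{j-1}. \tag{A10}$$
The definition of $I_j$ also gives
$$x_j-\Lambda(t_i)\le|y_i|\operatorname{dist}(t_i,I_j),\qquad 1\le i\le j. \tag{A11}$$

**Stage 2: flattening the left side.** Let $w=\lceil\log(1/\beta_0)/\log k\rceil$, so that $k^{-w}\le\beta_0\le k^{1-w}$. Cut the bracket into a left fraction $r_1$ and a right fraction $\omega r_1$. Continue until $w$ positive slopes have been seen or no cuts remain. Let $s_1$ be the number of cuts made in this stage, and let $w'\le\min(w,s_1)$ be the number of positive slopes among them. By (A7),
$$\prod_{j\le s_1}f_j^k=r_1^{ks_1}k^{w'}\le C^nr^{ks_1}k^{w'-s_1/6}\le C^nr^{ks_1}k^{5w/6}\le C^nr^{ks_1}\beta_0^{-5/6}. \tag{A12}$$

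If $y_j>0$, then $I_j\subset[t_j,\beta_0]$. By (A10) and (A11), $x_j-\Lambda(t_j)\le y_j\rho_jM_j\le2\rho_jO_{j-1}$. By (A2), $x_j\ge\Lambda(\beta_0)\ge(1-\beta_0)\xi$. Concavity then yields $O_j\le\beta_0\xi+2\rho_jO_{j-1}$. As $k\rho_j\le(1+\rho_j)^k$,
$$\frac{O_j}{\Pi_j}\le\beta_0\xi+\frac2k\,\frac{O_{j-1}}{\Pi_{j-1}}.$$
The ratio $O_j/\Pi_j$ never increases. So if the stage is completed, that is if $w'=w$,
$$O_{s_1}\le\{2\beta_0+(2/k)^w\}\,\xi\,\Pi_{s_1}\le C^n\beta_0\,\xi\,\Pi_{s_1}. \tag{A13}$$

**Stage 3: exploiting changes of sign.** Make the first cut of this stage at the midpoint. Afterwards, choose $t_{j+1}$ so that the retained fraction is $r$ if $y_{j+1}$ has the same sign as $y_j$, and $1-r$ otherwise. If the signs differ, make cut $j+2$ at the midpoint and then resume the previous rule. In that case we call $\{j,j+1,j+2\}$ a *turn*. An index belongs to at most two turns.

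Let $W$ be the number of completed turns. The last two cuts of a turn retain the fraction $(1-r)/2=\omega r^2$. Every other cut of this stage retains the fraction $r$, except for the first and possibly the last. Hence
$$\prod_{s_1<j\le s'}f_j^k\le r^{k(s'-s_1-2)}k^W. \tag{A14}$$

Put $D_j=\max(O_j,|y_j|M_j)$. By (A10), $D_j\le2O_{j-1}$. We claim that at a turn,
$$D_{j+2}\le18(\rho_j+\rho_{j+1}+\rho_{j+2})D_j. \tag{A15}$$
Let $Y=\max(|y_j|,|y_{j+1}|)$ and $P=(\rho_j+\rho_{j+1}+\rho_{j+2})M_j$. Then $Y\le3D_j/M_j$ by (A10), and $P$ bounds the total length removed by pruning in the three cuts.

Because the signs differ, $J_{j+1}$ contains the endpoint of $I_j$ nearest to $t_j$. Thus $t_j$ and $t_{j+1}$ lie on opposite sides of $I_{j+1}$, and only pruned pieces separate them from it. By (A11), both $\Lambda(t_j)$ and $\Lambda(t_{j+1})$ are at least $x_{j+1}-YP$.

The interval $J_{j+2}$ contains an endpoint of $I_{j+1}$, so one of $t_j,t_{j+1}$ is within $P$ of $I_{j+2}$. Applying (A11) to that point gives $x_{j+2}\le x_{j+1}+YP$. By concavity,
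$$\Lambda\ge x_{j+2}-2YP\quad\text{on }I_{j+1}.$$
The first inequality in (A10) now gives $|y_{j+2}|\,|J_{j+2}|\le4YP$. Since $J_{j+2}$ contains a maximizer of $\Lambda$, we get $\xi\le x_{j+2}+4YP$. Therefore $D_{j+2}\le6YP$, which proves (A15).

By Bernoulli's inequality, the factor in (A15) is at most
$$\frac{36}k\{(1+\rho_j)(1+\rho_{j+1})(1+\rho_{j+2})\}^{k/2}.$$
Use this at each turn, use $D_j\le2O_{j-1}$ at the other cuts, and start from (A13). This gives
$$\xi-x_{s'}\le C^n\beta_0\,\xi\,k^{-W}\,\Pi_{s'}. \tag{A16}$$
If Stage 3 is never reached, (A16) holds with $W=0$ by part 1 of Lemma 2.2.

**Newton steps.** The final bracket satisfies $\beta/\alpha\le1+M_{s'}/M_0$, because $M_0\le\alpha_0$. By part 3 of Lemma 2.2, the $k$ Newton steps multiply the error by at most
$$\Big(\frac{M_{s'}}{kM_0}\Big)^k=\frac{k^{-k}}{\Pi_{s'}}\prod_{j\le s'}f_j^k.$$
By (A12), (A14) and (A16), the final relative error is at most $C^n\beta_0^{1/6}r^{ks'}k^{-k}$. By (A9), this is at most $C^nr^{ks}(K/k)^k$. □

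### A.3 The lower bounds

**From profiles to distributions.** Call a function $\Lambda$ on $[1/\kappa,1]$ *admissible* if it is concave, Lipschitz, zero at both ends and not identically zero. The function $v\mapsto v\Lambda(1/v)$ is then concave and Lipschitz on $[1,\kappa]$. Its right derivative at $v=1/t$ defines a bounded, nondecreasing and left-continuous function of $p=p(t)$,
$$q_{p(t)}=\Lambda(t)-t\Lambda'(t-).$$
Integrating shows that (A1) holds and that $\int_0^1q_p\,\mathrm dp=0$. So $\Lambda$ is the profile of a centered, nondegenerate, compactly supported distribution. The support is finite if $\Lambda$ is piecewise affine.

A *position* is a piecewise affine admissible function together with a *window* $[\alpha,\beta]\subset(1/\kappa,1)$ on which it is affine. Its *class* consists of the admissible functions that agree with it outside $(\alpha,\beta)$. Let $y_-$ be its left derivative at $\alpha$ and $y_+$ its right derivative at $\beta$. Let $a_-\le a_+$ be the intercepts at $t=0$ of the corresponding tangents.

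All members of the class give the same answer to a quantile evaluation at $p(t)$ when $t\notin[\alpha,\beta]$. Their other quantiles lie in $[a_-,a_+]$, so the distributions agree outside this interval. As they are all centered, they also give the same answer to a distribution evaluation at any $x\notin[a_-,a_+]$.

**Moves.** On the window, we may replace the constant derivative by any nonincreasing step function with the same average and with values in $[y_+,y_-]$. We then choose one of the steps as the new window. The new class is contained in the old one, so answers that were already determined do not change.

Let $M=\beta-\alpha$ and $0<\theta\le1/100$. We use two types of position, each with a parameter $Y>0$.

* The position is *flat* if its slope on the window is $0$, $y_-\ge Y$ and $y_+\le-Y$.
* It is *leaning* if its slope on the window is $Y$, $y_-\ge Y/\theta$ and $y_+\le-Y$, or if it is the mirror image of this.

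In the moves below, subintervals are written in the coordinate $z=(t-\alpha)/M\in[0,1]$. Their mirror images are allowed too.

*(R) Flat to flat.* Given $0<z_1<z_2<1$, add a trapezoid of height $MY\min(z_1,1-z_2)$ whose top is $[z_1,z_2]$. This top is a flat window with parameter $Y\min(z_1,1-z_2)$.

*(F) Leaning to flat.* Given $\lambda\in[\theta,1)$, use the slope $Y/\lambda$ on $[0,\lambda]$ and $0$ on $[\lambda,1]$. The window $[\lambda,1]$ is flat with parameter $Y$.

*(S) Leaning to leaning.* Given $v\in[1/4,1)$, put $\lambda=2(1-v)\theta/(1-\theta)\le2\theta$. Use the slopes $Y/\theta$, $Y$ and $-Y$ on $[0,\lambda]$, $[\lambda,v]$ and $[v,1]$. Their average is $Y$. The window $[\lambda,v]$ is leaning with parameter $Y$.

*(H) Flat to leaning.* Use the slopes $Y$, $\theta Y$ and $-\theta Y(3-4\theta)/(1+2\theta)$ on $[0,\theta]$, $[\theta,\frac12-\theta]$ and $[\frac12-\theta,1]$. Their average is $0$. The window $[\theta,\frac12-\theta]$ is leaning with parameter $\theta Y$.

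*(D) Flat to flat, avoiding a number $x$.* Put $Y'=\theta MY/(16\beta)$ and choose $\sigma\in\{Y/2,Y\}$. Use the slopes $\sigma,Y',0,-Y',-\sigma$, with breakpoints $\theta,2\theta,1-2\theta,1-\theta$. The window $[2\theta,1-2\theta]$ is flat with parameter $Y'$.

In move (D), the two choices of $\sigma$ give values at $z=\theta$ that differ by $\theta MY/2$. We choose the one farther from $x$. The new intercepts $a_\pm$ are within $\beta Y'=\theta MY/16$ of that value. Thus
$$\operatorname{dist}(x,[a_-,a_+])\ge\theta MY/8, \tag{A17}$$
where $M$ and $Y$ refer to the position before the move. A distribution evaluation at $x$ is now determined on the new class. Moreover, the maximum of each member of this class lies in $[a_-,a_+]$, so (A17) also bounds $|x-\xi|$ from below.

*Proof of the lower bound in Theorem 3.1.* Consider first a deterministic algorithm. We may assume that it makes exactly $n$ evaluations. After each request, we move to a position whose class determines the answer.

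**Opening.** Suppose that $K\ge7$. Put $R_j=8\cdot2^j-4$, and let $n_0$ be the largest integer with $R_{n_0}+3\le K$. Then
$$\log_2K-4\le n_0\le\log_2n. \tag{A18}$$
Start from the trapezoid of height $1$ with base $[1/\kappa,1]$ and top $[2^{-R_{n_0}-1},1/2]$. It is flat with parameter $1$, and $\xi\le2$ throughout its class.

Suppose that the window is flat with $\beta/\alpha=2^{R_j}$, where $j\ge1$. The intervals
$$[2\alpha,\sqrt{\alpha\beta}/2]\qquad\text{and}\qquad[2\sqrt{\alpha\beta},\beta/2]$$
are disjoint, and each has endpoint ratio $2^{R_{j-1}}$. For a quantile evaluation at $p(t)$, use (R) to pass to one of them that does not contain $t$. For a distribution evaluation, use (D) with $\theta=2^{-R_j-2}$, and then (R) to pass to the first interval. In both cases $Y$ is multiplied by at least $2^{-2R_j-8}\ge2^{-3R_j}$.

Since $\sum_{j\le n_0}R_j\le2n$, we reach after $n_0$ evaluations a flat position whose length $M_0$, right endpoint $\beta_0$ and parameter $Y_0$ satisfy
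$$M_0/\beta_0\ge c,\qquad M_0Y_0\ge c^n. \tag{A19}$$
If $K<7$, take $n_0=0$ and use the trapezoid of height $1$ whose top is the middle third of $[1/\kappa,1]$. Then (A18), (A19) and $\xi\le2$ hold again, because $\tau\ge\tau_0$.

**Main phase.** Put $n'=n-n_0$, $k=\lfloor n'/2\rfloor$ and $\theta=1/k$, and define $\omega$ and $r$ by (A6). We describe the replies to the remaining evaluations, up to mirror images. For a quantile evaluation at $p(t)$, let $z\in\mathbb R$ be the coordinate of $t$.

* If the position is leaning and $z\ge r$, use (S) with $v=r-\theta$.
* If it is leaning and $z<r$, use (F) with $\lambda=r$.
* If it is flat, use (H) when $z\ge1/2$ and its mirror image otherwise.

In each case the new window excludes $t$. For a distribution evaluation, first use (F) with $\lambda=\theta$ if the position is leaning, and then use (D). At the end, treat the output $\widehat x$ as one more distribution evaluation.

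Suppose that this phase contains $k'$ distribution evaluations and $n'-k'$ quantile evaluations, not counting the output. We use three further counts.

* $W$ is the number of *pairs*, meaning two consecutive quantile evaluations answered by (F) and (H). Note that $W\le k$.
* $B$ is the number of distribution evaluations immediately followed by a quantile evaluation.
* $V$ is the number of ways to choose a distribution evaluation and a later quantile evaluation. Note that $V\ge B^2/2$.

A move (H) ends a pair, follows a distribution evaluation, or opens the phase. It is therefore used at most $W+B+1$ times.

A quantile evaluation multiplies $M$ by at least $r(1-9\theta)$. A pair multiplies it by $(1-r)(\frac12-2\theta)=\omega r^2(1-4\theta)$. A distribution evaluation multiplies it by at least $1-5\theta$. Also, $(1-9\theta)^{n'+1}\ge c$. If $s_i$ quantile evaluations and $W_i$ pairs precede the $i$th distribution evaluation, its move (D) thus multiplies $Y$ by at least $c\,\theta\,r^{s_i}\omega^{W_i}$, by (A19). Moreover,
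$$\sum_is_i=k'(n'-k')-V,\qquad\sum_iW_i\ge Wk'-V.$$

Apply (A17) to the output. Using (A19), $\xi\le2$ and $r\omega\le3/4$, we find for the final position that
$$\frac{|\widehat x-\xi|}{\xi}\ge c^n\,r^{k'(n'-k')}\,k^{-k'}\,(\omega^{k'}/k)^W\,(4/3)^{B^2/2}\,k^{-B}.$$
Put $\Delta=|k'-k|$. Then $k'(n'-k')\le k(n'-k)-(\Delta^2-\Delta)$ and $(\omega^{k'}/k)^W\ge k^{-\Delta}$. The right-hand side is therefore at least
$$c^n\,r^{k(n'-k)}k^{-k}\;\big\{2^{\Delta^2-\Delta}k^{-2\Delta}\big\}\big\{(4/3)^{B^2/2}k^{-B}\big\}.$$
Each factor in braces is at least $\exp(-C\log^2k)$, whatever $\Delta$ and $B$. By (A8), applied to $n'$, and (A18),
$$\frac{|\widehat x-\xi|}{\xi}\ge c^n\,2^{-(n-n_0)^2/4}\,n^{-2n/3}\ge c^n\,2^{-n^2/4}\,n^{-2n/3}\,K^{n/2}. \tag{A20}$$

**Randomized algorithms.** From a given position, each kind of evaluation leads to one of at most two positions, and these do not depend on the algorithm. All final profiles therefore belong to one family of at most $4^{n+1}$ piecewise affine functions. Every deterministic algorithm satisfies (A20) for some member of this family. For a randomized algorithm, the sum of the expected relative errors over the family is thus at least the right-hand side of (A20). Dividing by $4^{n+1}$ only changes $c$. □

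*Proof of Corollary 3.1.* Taking logarithms and square roots in Theorem 3.1 gives
$$2\sqrt{\log_2(1/E_n(\tau))}=n+\tfrac43\log_2n-\log_2\min(L,n)+O(1).$$
Apply this to the smallest $n$ with $E_n(\tau)\le2^{-b}$, and to $n-1$. At this $n$, the right-hand side equals $2\sqrt b+O(1)$. In particular $n/\sqrt b\to2$ uniformly, and the formula follows. □

*Proof of Theorem 3.2.* Start from the trapezoid of height $1$ whose top is the middle third of $[1/\kappa,1]$. In the $i$th move, take $\theta=(i+10)^{-2}$. Answer a distribution evaluation by (D). Answer a quantile evaluation by (R), passing to whichever of $[\theta,\frac12-\theta]$ and $[\frac12+\theta,1-\theta]$ excludes the requested point.

Let $s_\nu$ be the number of moves (R) among the first $\nu$ moves. Let $A_\nu$ be the sum of $s_i$ over the indices $i\le\nu$ of the moves (D), so that
$$A_\nu=\sum_{i\le\nu}s_i-\frac{s_\nu(s_\nu+1)}2.$$
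The values of $\theta$ are summable. After $\nu$ moves, we therefore have $M\ge c\,2^{-s_\nu}$ and
$$\log_2(1/Y)\le A_\nu+O(\nu\log\nu), \tag{A21}$$
with constants depending on $\tau$.

For any infinite sequence of moves, let $\sigma=\limsup s_\nu/\nu$. Then $\limsup\nu^{-2}\sum_{i\le\nu}s_i\le\sigma/2$. Passing to a subsequence along which $s_\nu/\nu\to\sigma$ gives
$$\liminf_{\nu\to\infty}\frac{A_\nu}{\nu^2}\le\frac{\sigma-\sigma^2}2\le\frac18. \tag{A22}$$

We now insert extra moves (D) that avoid some of the outputs. Suppose that $l-1$ extra moves have been made. Wait for the first later evaluation $n\ge l^2$ such that $A_\nu\le(1/8+1/l)\nu^2$, where $\nu=n+l-1$. Such an $n$ exists by (A22). Then apply (D) with $x=\widehat x_n$. By (A17) and (A21), every member of the new class satisfies
$$\log_2|\widehat x_n-\xi|\ge-(1/8+1/l)\nu^2-O(\nu\log\nu),$$
and $\nu/n\to1$ as $l\to\infty$.

The successive profiles increase and are bounded by $2$. Their limit is admissible and belongs to every class. Its distribution is consistent with all the answers given, and has the required property. □

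*Proof of Proposition 3.1.* Use the starting position and the replies of the previous proof, with a constant $\theta$, and apply (D) to the output. With distribution evaluations only, take $\theta=1/(100n)$. Then $M$ stays bounded below and each evaluation multiplies $Y$ by at least $c/n$. With quantile evaluations only, take $\theta=1/100$. Then each evaluation multiplies $M$ and $Y$ by fixed positive constants. Both lower bounds follow from (A17).

It remains to treat $\tau\uparrow1$. Fix $R\ge4$ and let $\mu_0=(\delta_{-1}+\delta_1)/2$. Obtain $\mu_{j+1}$ from $\mu_j$ by replacing the atom at $R^j$ with two atoms at $R^j/2$ and $R^{j+1}$, keeping the same total mass and barycenter.

Given $x$, let $i\ge0$ be the smallest integer with $x<R^i/2$. The distributions $\mu_j$ with $j\ge i$ are centered and agree below $R^i/2$, so they give the same answer at $x$. Those with $j\le i-2$ all answer $(0,0)$. A distribution evaluation thus has at most three possible answers on this family. Two of the distributions $\mu_0,\dots,\mu_{3^n}$ must therefore lead to the same output.

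If their expectiles are $\xi\le\xi'$, one of the two relative errors is at least $(\xi'-\xi)/(\xi'+\xi)$. As $\tau\uparrow1$, the expectile of $\mu_j$ tends to its right endpoint $R^j$. The limit inferior of the minimax error is hence at least $(R-1)/(R+1)$. Since $R$ is arbitrary and the output $m$ has relative error $1$, the limit is $1$. □
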